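\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Fr}[1]{\lVert #1\rVert_{\mathrm F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\noindent MINIMAX RATES FOR THE DISCRETE CONVOLUTION STATISTIC WITH ANY NUMBER OF SUMMANDS
\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

When independent discrete random variables are observed in separate samples, the distribution of their sum can be estimated by convolving the empirical distributions. The existing tests based on this convolution statistic are asymptotic, keep the number of summands fixed, and depend on a covariance rank that is discontinuous in the parameters. Here a finite-sample theory is developed. An information inequality shows that the effective dimension of the statistic is a count of differences between support points, however many summands there are. For arbitrary finite supports and arbitrary unequal sample sizes, the minimax rates of estimation and of goodness-of-fit testing are determined up to absolute constants, and convolution statistics attain both. Tests for equality in distribution are also constructed. Their level is guaranteed at every parameter value, and no rank or matrix inverse is involved. For variables on $\{0,\ldots,r\}$, each of the three problems needs the same order of observations per summand as it does for a single variable. In particular, the convolution statistic beats every estimator based on paired sums by an unbounded factor, even with equal sample sizes.
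\vskip 4mm

\noindent 1. INTRODUCTION

We study the null hypotheses of goodness-of-fit and of equality in distribution,
\begin{equation}\label{h0}
\mathbf H_0\colon \sum_{i=1}^k X_i\sim z
\qquad\text{and}\qquad
\mathbf H_0\colon \sum_{i=1}^k X_i\sim\sum_{i=1}^h Y_i ,
\end{equation}
where all the variables are independent and finitely supported, and $z$ is a given probability mass vector (PMV). Each variable is observed in its own sample, of size $n_i$ for $X_i$ and $n_{k+i}$ for $Y_i$. The smallest sample size in the problem is denoted by $m$.

Pearson's $\chi^2$ can be applied after cutting every sample to length $m$ and adding the observations index by index. To avoid this, \citet{PD} proposed the convolution statistic, which is the convolution of the empirical PMVs. They built generalized Wald tests from it, and expressed the degrees of freedom through the common roots of the probability generating functions. Their simulations, with two Bernoulli summands, usually favor the new tests over Pearson's. They also show that the level can fail badly near a common root. Supports with gaps and ill-conditioned covariance matrices were left for further study.

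Two questions remain. How much is gained by observing the summands separately? And can \eqref{h0} be tested with optimal power, at a level that holds whatever the roots are? The rank gives a pessimistic picture. For example, if $k$ variables on $\{0,\ldots,r\}$ are each observed $n$ times, the generic rank is $kr$, as for Pearson's statistic. This suggests a total variation error of order $\sqrt{kr/n}$. We prove that the worst-case error is of order $\sqrt{r/n}$ for every $k$.

The closest results that are uniform in $k$ concern observations of the sum alone. For variables on $\{0,\ldots,r\}$ and $\varepsilon\le 1/\mathrm{poly}(r)$, \citet[Theorem 1.2]{DKS} showed that estimation within total variation distance $\varepsilon$ takes of order $r\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}$ such observations. For summands on a common four-point set, \citet{DLS} showed that no sample size suffices for all such sets. For a single variable, the optimal rates for \eqref{h0} go back to \citet{Paninski}, \citet{ADK} and \citet{CDVV}. The convolution statistic is a multisample $U$-statistic, or product-form estimator \citep{KCJ}, so its variance has a classical expansion \citep{H48}. Our task is to bound the $2^k-1$ terms of that expansion, summed over all values of the sum, uniformly in $k$.

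In Section 2 we prove an information inequality that controls the first-order terms (Theorem \ref{thm:info}). We reduce all the other terms to these (Lemma \ref{lem:color}) and obtain a risk bound (Theorem \ref{thm:risk}).

In Section 3 we show that testing with sample sizes $n_i$ is governed by estimation with sample sizes $n_i^2$ (Lemma \ref{lem:square}). This leads to tests for both hypotheses in \eqref{h0} (Theorems \ref{thm:gf} and \ref{thm:ed}).

In Section 4 we give matching lower bounds (Theorem \ref{thm:lower}, Corollaries \ref{cor:general} and \ref{cor:lattice}) and make the comparison with paired sums. Section 5 discusses the limits of the results. Proofs are collected in the Appendix.
\vskip 3mm

\noindent 2. EFFECTIVE DIMENSION OF THE CONVOLUTION STATISTIC

Let $\A_1,\ldots,\A_k$ be known finite subsets of a Euclidean space, each with at least two points. The PMV $x_i$ of $X_i$ is any PMV on $\A_i$, and null entries are allowed. For $G\subseteq\{1,\ldots,k\}$, let $x_G$ be the PMV of $\sum_{i\in G}X_i$, and let $x_{(i)}$ be the PMV of $\sum_{j\ne i}X_j$. With $\hat x_i$ the empirical PMV of the $i$th sample, set
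\[
S=\sum_{i=1}^kX_i,\qquad P=x_1*\cdots*x_k,\qquad \hat P=\hat x_1*\cdots*\hat x_k .
\]
We write $\delta_a$ for the unit mass at $a$, $\dtv(P,Q)=\|P-Q\|_1/2$, and $\Fr{\cdot}$ for the Frobenius norm. Products, ratios and inequalities of functions are pointwise, with $0/0=0$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

For nonnegative weights $w=(w_1,\ldots,w_k)$, define
\begin{equation}\label{def:D}
\D(w)=\max_{b_1\in\A_1,\ldots,b_k\in\A_k}\ \sum_{d\neq0}\max\{w_i\colon b_i+d\in\A_i\},
\end{equation}
where $\max\emptyset=0$. Thus each displacement $d$ is counted once, even if many summands can produce it. The rates will be expressed through
\[
\D_1=\D(n_1^{-1},\ldots,n_k^{-1}),\qquad \D_2=\D(n_1^{-2},\ldots,n_k^{-2}).
\]
In the setting of \citet{PD}, where $\A_i=\{0,\ldots,r_i\}$, put $N_d=\min\{n_i\colon r_i\ge d\}$ and $r=\max_i r_i$. Then
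\begin{equation}\label{eq:interval}
\sum_{d=1}^rN_d^{-j}\le\D_j\le2\sum_{d=1}^rN_d^{-j}\le\frac{2r}{m^j},\qquad j=1,2 .
\end{equation}

We first record the variance expansion. For a nonempty set $I=\{i_1,\ldots,i_j\}$ of indices, let $w_I=\prod_{i\in I}w_i$ and
\[
H_I=(\delta_{X_{i_1}}-x_{i_1})*\cdots*(\delta_{X_{i_j}}-x_{i_j})*x_{I^c},
\qquad \lambda_I=\E H_I^2/P .
\]
For $u,v$ in the support of $P$, define
\[
\Gamma_w(u,v)=\sum_{I\ne\emptyset}w_I\,\E[H_I(u)H_I(v)],\qquad
\ell_w(u)=\frac{\Gamma_w(u,u)}{P(u)}=\sum_{I\neq\emptyset}w_I\lambda_I(u).
\]

\begin{lemma}[Covariance expansion]\label{lem:cov}
The statistic $\hat P$ has mean $P$ and covariance matrix $\Gamma_w$, with $w_i=1/n_i$.
\end{lemma}

The first-order terms are $\lambda_i(u)=\Var[x_{(i)}(u-X_i)]/P(u)$. The total mass $\mathcal I(X_i;S)=\|\lambda_i\|_1$ is the $\chi^2$ divergence of the joint distribution of $(X_i,S)$ from the product of its marginals. We bound it first in the Bernoulli case.

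\begin{lemma}[Bernoulli summands]\label{lem:bern}
If $X_1,\ldots,X_k$ take values in $\{0,1\}$, then $\sum_i\|\lambda_i\|_1\le2$. Moreover, for every $L\ge8$ there is a function $\rho\ge0$ with
\[
\sum_i\lambda_i\le L\,(\delta_{-1}+\delta_0+\delta_1)*P+\rho,\qquad \|\rho\|_1\le144\,e^{-L/24}.
\]
\end{lemma}

The proof uses the monotonicity of the summands given their sum, a case of the theorem of \citet{Efron}. To pass to general supports, we condition so that all the summands become Bernoulli variables with a common step. This is in the spirit of the Bernoulli part decomposition of \citet{McDonald}.

\begin{theorem}[Information inequality]\label{thm:info}
For all PMVs $x_1,\ldots,x_k$ and all nonnegative weights,
\[
\sum_{i=1}^kw_i\,\mathcal I(X_i;S)\le4\,\D(w).
\]
\end{theorem}

Let $\Psi$ be the limiting covariance matrix of \citet{PD}, for summands on $\{0,\ldots,r\}$. Theorem \ref{thm:info} gives $\sum_u\Psi_{uu}/P(u)\le8r$. So, in Pearson's normalization, the trace of $\Psi$ stays bounded while its generic rank $kr$ grows. The usual variance decomposition, as in \citet{DKSh}, bounds only the largest eigenvalue.

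For the higher-order terms we use the color-coding device of \citet{AYZ}. For $i\in G$, let $\lambda_i^G$ be the function $\lambda_i$ computed from the variables indexed by $G$ alone. Set $\Lambda^G_w=\sum_{i\in G}w_i\lambda_i^G$.

\begin{lemma}[Reduction to first order]\label{lem:color}
For each $j$, assign the indices $1,\ldots,k$ independently and uniformly at random to classes $G_1,\ldots,G_j$. Then
\[
\ell_w\le\sum_{j=1}^ke^{j-1}\,\E\big[\Lambda_w^{G_1}*\cdots*\Lambda_w^{G_j}\big].
\]
\end{lemma}

\begin{theorem}[Risk of the convolution statistic]\label{thm:risk}
If $\D(w)\le1/22$, then $\|\ell_w\|_1\le8\D(w)$. In particular, if $\D_1\le1/22$, then
\begin{equation}\label{eq:risk}
\E\sum_u\frac{(\hat P(u)-P(u))^2}{P(u)}\le8\,\D_1 .
\end{equation}
For all sample sizes, $\E\,\dtv(\hat P,P)\le5\sqrt{\D_1}$.
\end{theorem}

No lower bound on the cell probabilities is assumed, and $k$ may be arbitrarily large compared with the sample sizes.
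\vskip 3mm

\noindent 3. TESTING WITHOUT THE COVARIANCE MATRIX RANK

The null variance of a bilinear statistic is the squared Frobenius norm of a weighted covariance matrix. The next lemma bounds it by the quantity of Theorem \ref{thm:risk}, taken at the weights $w^2=(w_1^2,\ldots,w_k^2)$.

\begin{lemma}[Squaring the sample sizes]\label{lem:square}
Let $W\ge0$ be a function on the support of $P$, viewed as a diagonal matrix. Then
\[
\Fr{W^{1/2}\Gamma_wW^{1/2}}^2\le\sum_uW(u)^2P(u)^2\,\ell_{w^2}(u).
\]
\end{lemma}

For goodness-of-fit, take the empirical PMVs of pairs of distinct observations,
\[
\hat x_i^{(2)}(a,b)=\frac1{n_i(n_i-1)}\sum_{j\ne l}\one\{X_{ij}=a,\ X_{il}=b\},
\]
and evaluate their convolution on the diagonal:
\[
T^{\mathrm{GF}}=\sum_u\frac{(\hat x_1^{(2)}*\cdots*\hat x_k^{(2)})(u,u)}{z(u)}-1 .
\]
A positive number divided by zero is $+\infty$. This statistic uses every observation and involves no choice of pairing.

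\begin{theorem}[Goodness-of-fit]\label{thm:gf}
Let $\D_2\le1/200$ and $\alpha,\beta\in(0,1)$. The test that rejects when $T^{\mathrm{GF}}>9\sqrt{\D_2/\alpha}$ has type I error at most $\alpha$ whenever $P=z$. Its type II error is at most $\beta$ whenever
\[
\dtv(P,z)^2\ge9\sqrt{\D_2}\,\max(\alpha^{-1/2},25/\beta).
\]
\end{theorem}

For equality in distribution, let $Y_i$ take values in $\A_{k+i}$, and let $Q$ be the PMV of $\sum_iY_i$. Write $\D_2^X$ and $\D_2^Y$ for the values of $\D_2$ on the two sides. The denominator of the statistic must now be estimated, and the estimate must rarely be much too small. For a single variable this is achieved by adding a constant to the counts of a preliminary sample \citep{DK}. Adding a constant at every value of a sum would bring back the dependence on $k$, so we give two other constructions. In both, $\hat P_l$ and $\hat Q_l$ are the convolution statistics computed from the $l$th of several disjoint parts of each sample.

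The first construction applies to arbitrary supports and sample sizes. For $d\neq0$, let
\[
\omega(d)=\max\{1/n_i\colon d\in\A_i-\A_i,\ 1\le i\le k+h\},\qquad \bar\D=\sum_{d\ne0}\omega(d).
\]
For intervals, $\bar\D=2\sum_{d\ge1}N_d^{-1}$, with $N_d$ computed over both sides. Define the PMVs
\[
\nu=\frac1{3\bar\D}\sum_{d\ne0}\omega(d)(\delta_{-d}+\delta_0+\delta_d),\qquad
\eta=\sum_{j\ge0}2^{-j-1}\nu^{*j}.
\]
Take three parts of size $\lfloor n_i/3\rfloor$ from the $i$th sample. With $U_l=(\hat P_l-\hat Q_l)*\eta$ and $M_l=(\hat P_l+\hat Q_l)*\eta$, set
\[
T_a^{\mathrm{ED}}=\sum_u\frac{U_1(u)U_2(u)}{\max\{M_3(u),M_1(u)/m\}} .
\]

The second construction applies when all supports lie in $\{0,\ldots,r\}$, and it allows $m$ to be much smaller than $r$. For a PMV $R$ with mean $\mu_R$ and variance $\sigma_R^2$, let
\[
\tau_R^2=r^2+\sigma_R^2,\qquad f_R(u)=\frac{\tau_R}{\tau_R^2+(u-\mu_R)^2},\quad u\in\mathbb Z.
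\]
Take four parts of size $\lfloor m/4\rfloor$ from each sample, and set
\[
T_b^{\mathrm{ED}}=\sum_u\frac{(\hat P_1-\hat Q_1)(u)\,(\hat P_2-\hat Q_2)(u)}{(\hat P_3+\hat Q_3+f_{\hat P_4}+f_{\hat Q_4})(u)} .
\]

Both denominators are controlled by the following lemma, which uses the averaging argument of \citet{H63}.

\begin{lemma}[Lower tail]\label{lem:tail}
Choose $J$ disjoint blocks in every sample, of equal size within each sample. Let $\varphi$ be a linear functional with nonnegative coefficients and $\varphi(P)>0$. Let $Z$ be its value at the convolution statistic of the first blocks. Then
\[
\Pro\big(\varphi(\hat P)<\varphi(P)/2\big)\le\exp\big(-J\varphi(P)^2/(8\,\E Z^2)\big).
\]
\end{lemma}

\begin{theorem}[Equality in distribution]\label{thm:ed}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $\bar\D\log^2(em)\le c_0$, $\ \gamma^2=\D_2^X+\D_2^Y$ and $T=T_a^{\mathrm{ED}}$; or
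\item[(b)] all supports lie in $\{0,\ldots,r\}$, $\ \gamma^2=r/m^2+r^2/m^3\le c_0$ and $T=T_b^{\mathrm{ED}}$.
\end{enumerate}
Then the test that rejects when $T>C_0\gamma/\alpha$ has type I error at most $\alpha$ whenever $P=Q$. Its type II error is at most $\beta$ whenever $\dtv(P,Q)^2\ge9C_0\gamma(1/\alpha+1/\beta)$.
\end{theorem}
\vskip 3mm

\noindent 4. POWER COMPARISON

We first compare these procedures with all others that use the same data. Fix the supports and the sample sizes. Let $\varepsilon_{\mathrm{EST}}$ be the minimax expected total variation error in estimating $P$. Let $\varepsilon_{\mathrm{GF}}$ be the infimum of those $\varepsilon$ such that, for every $z$, some test separates $P=z$ from $\dtv(P,z)\ge\varepsilon$ with both errors at most $1/3$. Define $\varepsilon_{\mathrm{ED}}$ in the same way for $P=Q$ against $\dtv(P,Q)\ge\varepsilon$.

\begin{theorem}[Lower bounds]\label{thm:lower}
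For all supports and sample sizes,
\[
\varepsilon_{\mathrm{EST}}\ge\tfrac1{512}\min(1,\D_1^{1/2}),\qquad
\varepsilon_{\mathrm{GF}}\ge\tfrac1{128}\min(1,\D_2^{1/4}).
\]
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor:general}
For every $k$, all finite supports and all sample sizes,
\[
\varepsilon_{\mathrm{EST}}\asymp\min(1,\D_1^{1/2}),\qquad
\varepsilon_{\mathrm{GF}}\asymp\min(1,\D_2^{1/4}).
\]
If $h=k$, $\A_{k+i}=\A_i$ for all $i$, and $\bar\D\log^2(em)\le c_0$, then $\varepsilon_{\mathrm{ED}}\asymp(\D_2^X+\D_2^Y)^{1/4}$.
\end{corollary}

\begin{corollary}[A sum is as easy as one variable]\label{cor:lattice}
Suppose that all supports equal $\{0,\ldots,r\}$ and all sample sizes equal $n$. Then, uniformly in $k,h,r,n\ge1$,
\[
\varepsilon_{\mathrm{EST}}\asymp\min\Big(1,\frac{r^{1/2}}{n^{1/2}}\Big),\quad
\varepsilon_{\mathrm{GF}}\asymp\min\Big(1,\frac{r^{1/4}}{n^{1/2}}\Big),\quad
\varepsilon_{\mathrm{ED}}\asymp\min\Big(1,\frac{r^{1/4}}{n^{1/2}}+\frac{r^{1/2}}{n^{3/4}}\Big).
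\]
\end{corollary}

We can now separate the two losses incurred in preparing the data for Pearson's statistic. The first comes from cutting the samples. Suppose that $X_1$ is Bernoulli, $X_2$ lies in $\{0,\ldots,r\}$, $n_1\ge r$ and $n_2\ge rn_1$. By \eqref{eq:interval}, both $\varepsilon_{\mathrm{EST}}$ and $\varepsilon_{\mathrm{GF}}$ are of order $n_1^{-1/2}$. Cutting the second sample to length $n_1$ multiplies them by factors of order $r^{1/2}$ and $r^{1/4}$, whatever procedure is applied afterwards.

The second loss comes from adding the observations, and it is present even with equal sample sizes. In the setting of Corollary \ref{cor:lattice}, with positive PMVs, the empirical PMV of the $n$ sums has expected $\chi^2$ error exactly $kr/n$. For $n\ge44r$, that of the convolution statistic is at most $16r/n$. A better use of the sums cannot close the gap entirely. The convolution statistic reaches accuracy $\varepsilon$ with $O(r\varepsilon^{-2})$ observations per summand. By the lower bound of \citet{DKS}, every estimator based on the sums needs more, by a factor of order $\sqrt{\log(1/\varepsilon)}$ in the worst case over $k$. For a common four-point support we have $\D_1\le12/n$, whereas the sums admit no uniform sample size at all \citep{DLS}.

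The general form of \eqref{def:D} also covers pooled categorical data. If each $\A_i$ is the canonical basis of $\mathbb R^{r+1}$, then $S$ is the table of counts of $k$ independent categorical variables with different distributions. In this case $\D_j=r\min(k,r+1)/n^j$. Hence $O(r^2\varepsilon^{-2})$ observations per variable suffice to estimate the distributions of all symmetric functions of these variables at once.
\vskip 3mm

\noindent 5. DISCUSSION

The difficulty of inference on a sum of separately observed variables is measured by the weighted difference count \eqref{def:D}. This count depends only on the supports and the sample sizes. Common roots, gaps in the supports and small cell probabilities therefore need no special treatment. The count can also guide the allocation of samples before an experiment: by \eqref{eq:interval}, summands with a short range need fewer observations than those with a long range.

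The rates of estimation and goodness-of-fit testing are determined for every design. For equality in distribution, optimality is proved only in the cases of Corollaries \ref{cor:general} and \ref{cor:lattice}. Some condition on $\bar\D$ is necessary in Theorem \ref{thm:ed}(a), because a second term dominates in Corollary \ref{cor:lattice} when $n$ is much smaller than $r$. We do not know whether the logarithmic factor in that condition can be removed. Finally, the critical values come from moment inequalities and are conservative, so a sharper calibration would be useful for small samples.

\clearpage
\noindent APPENDIX

We use the Cauchy--Schwarz inequality in the following form. If $p,p'\ge0$, and $f,f'$ vanish wherever $p,p'$ respectively do, then
\begin{equation}\label{eq:cs}
\frac{(f*f')^2}{p*p'}\le\frac{f^2}{p}*\frac{f'^2}{p'} .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
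Let $\E_i$ denote integration over $X_i$. The operators
\[
\Pi_I=\prod_{i\in I}(\mathrm{Id}-\E_i)\prod_{i\notin I}\E_i
\]
are mutually orthogonal projections on $L^2(X_1,\ldots,X_k)$, and their sum is the identity. Moreover, $\Pi_I\one\{S=u\}=H_I(u)$.

For any function $f$, the quantity $\sum_uf(u)\hat P(u)$ is the average of $f(X_{1j_1}+\cdots+X_{kj_k})$ over all index tuples. Decompose $f(S)=\sum_I\Pi_If(S)$. The empty set contributes $\E f(S)$. A nonempty $I$ contributes the average of $\prod_{i\in I}n_i$ copies of $\Pi_If(S)$. Any two distinct copies, for the same set or for different sets, are uncorrelated, because one of them is centered in an observation on which the other does not depend. The variance is therefore
\[
\sum_{I\neq\emptyset}w_I\,\E(\Pi_If(S))^2=\sum_{u,v}f(u)\Gamma_w(u,v)f(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
A constant summand has $\lambda_i=0$ and only translates the other functions. So we may assume that $p_i=\Pro(X_i=1)\in(0,1)$ for all $i$. Put $q_i=1-p_i$ and $v_i=x_{(i)}$. The PMV $v_i$ is positive on $\{0,\ldots,k-1\}$, and it is log-concave by Newton's inequalities. For $0\le u\le k$,
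\[
P(u)=p_iv_i(u-1)+q_iv_i(u),\qquad
\pi_i(u):=\Pro(X_i=1\mid S=u)=\frac{p_iv_i(u-1)}{P(u)} .
\]
Log-concavity makes $\pi_i$ nondecreasing. We also have $\sum_i\pi_i(u)=u$ and
\begin{equation}\label{eq:v}
v_i(u)=q_iv_i(u)+p_iv_i(u)\le P(u)+P(u+1).
\end{equation}
Since $\pi_i(u)-p_i=p_iq_i(v_i(u-1)-v_i(u))/P(u)$, it follows that
\begin{equation}\label{eq:lam}
\lambda_i(u)=(\pi_i(u)-p_i)(v_i(u-1)-v_i(u)).
\end{equation}
Summation by parts gives
\[
\sum_i\|\lambda_i\|_1=\sum_{u=0}^{k-1}\sum_iv_i(u)\big(\pi_i(u+1)-\pi_i(u)\big)
\le\sum_{u=0}^{k-1}\big(P(u)+P(u+1)\big)\le2,
\]
because the increments of the $\pi_i$ are nonnegative and add up to one over $i$.

For the pointwise bound, let $\mu=\E S$, $\sigma^2=\Var S$ and $\bar P=(\delta_{-1}+\delta_0+\delta_1)*P$. From $p_i=\E\pi_i(S)$ and monotonicity,
\begin{equation}\label{eq:pi}
\sum_i|\pi_i(u)-p_i|\le\E\sum_i|\pi_i(u)-\pi_i(S)|=\E|u-S|\le|u-\mu|+\sigma .
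\end{equation}
We claim that
\begin{equation}\label{eq:grad}
|v_i(u-1)-v_i(u)|\le\bar P(u)\min\{1,(|u-\mu|+1)/\sigma^2\}.
\end{equation}
Replacing every $X_j$ by $1-X_j$ if necessary, we may assume that $\theta=v_i(u)/v_i(u-1)<1$. By \eqref{eq:v}, it suffices to prove $\sigma^2(1-\theta)\le u+1-\mu$. For $u=k$ this follows from $\sigma^2\le k-\mu$. For $u<k$, put $\theta_j=v_j(u+1)/v_j(u)$. Log-concavity of $v_j$ and of $v_i$ gives $\theta_j\le P(u+1)/P(u)\le\theta$ for every $j$. Hence
\[
u+1-\mu=\sum_j(\pi_j(u+1)-p_j)=\sum_j\frac{p_jq_j(1-\theta_j)}{p_j+q_j\theta_j}\ge\sigma^2(1-\theta),
\]
which proves \eqref{eq:grad}.

By \eqref{eq:lam}--\eqref{eq:grad}, $\sum_i\lambda_i\le\phi\bar P$, where
\[
\phi(u)=(|u-\mu|+\sigma)\min\{1,(|u-\mu|+1)/\sigma^2\}.
\]
Take $\rho=(\phi-L)_+\bar P$. Let $y=|S-\mu|$ and $\xi=\min(y,y^2/\sigma^2)$. If $|u-S|\le1$, then $\phi(u)\le(y+1+\sigma)\min\{1,(y+2)/\sigma^2\}$. This is at most $8$ when $y\le1+\sigma$, and at most $6\xi$ otherwise. Bernstein's inequality gives $\Pro(\xi\ge t)\le2e^{-t/4}$. Thus $\|\rho\|_1\le3\,\E(6\xi-L)_+\le144e^{-L/24}$.
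\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Choose one representative $d$ of each pair $\{d,-d\}$ of nonzero elements of $\bigcup_i(\A_i-\A_i)$. Associate with it the two involutions
\[
\iota(a)=a\pm(-1)^{\lfloor\langle a,d\rangle/\langle d,d\rangle\rfloor}d .
\]
Any two distinct points of any $\A_i$ are exchanged by exactly one of the involutions so obtained.

Fix $\iota$, and condition on the unordered pairs $Z_i=\{X_i,\iota(X_i)\}$, $i=1,\ldots,k$. The summands remain independent. Call $i$ active if both points of $Z_i$ have positive mass under $x_i$. An active summand is a translate of $d$ times a Bernoulli variable, and the other summands are constant. A superscript $Z$ will mark quantities computed from the conditional distributions.

Write $g_{i,a,b}(u)=x_{(i)}(u-a)-x_{(i)}(u-b)$. Expressing a variance as a sum over unordered pairs, we have
\begin{equation}\label{eq:pairs}
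\lambda_i=\sum_{\{a,b\}}x_i(a)x_i(b)\,g_{i,a,b}^2/P .
\end{equation}
Suppose that $\iota$ exchanges $a$ and $b$. On the event $Z_i=\{a,b\}$, we have $\lambda_i^Z=x_i^Z(a)x_i^Z(b)(g^Z_{i,a,b})^2/P^Z$. The function $g^Z_{i,a,b}$ is independent of $Z_i$ and has mean $g_{i,a,b}$, so
\[
\sqrt{x_i(a)x_i(b)}\;g_{i,a,b}
=\E\Big[\one\{Z_i=\{a,b\}\}\sqrt{x_i^Z(a)x_i^Z(b)}\;g^Z_{i,a,b}\Big].
\]
By Cauchy--Schwarz and $\E P^Z=P$, the term $\{a,b\}$ of \eqref{eq:pairs} is at most $\E[\one\{Z_i=\{a,b\}\}\lambda_i^Z]$. Summing over pairs and indices yields
\begin{equation}\label{eq:match}
\sum_iw_i\lambda_i\le\sum_\iota\E\Big[\Big(\max_{i\text{ active}}w_i\Big)\sum_i\lambda_i^Z\Big].
\end{equation}
Let $V(d)=\max\{w_i\colon X_i+d\in\A_i\}$. The maximum in \eqref{eq:match} is at most $V(d)+V(-d)$, and $\sum_i\|\lambda_i^Z\|_1\le2$ by Lemma \ref{lem:bern}. There are two involutions for each pair $\{d,-d\}$. Hence $\sum_iw_i\|\lambda_i\|_1\le4\,\E\sum_{d\ne0}V(d)\le4\D(w)$.
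\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:color}]
Fix a partition $G_1,\ldots,G_j$, and suppose that $I=\{i_1,\ldots,i_j\}$ with $i_l\in G_l$ for every $l$. Then $H_I$ is the convolution of the independent functions $(\delta_{X_{i_l}}-x_{i_l})*x_{G_l\setminus\{i_l\}}$, and $P$ is the convolution of the $x_{G_l}$. By \eqref{eq:cs},
\[
\lambda_I\le\lambda_{i_1}^{G_1}*\cdots*\lambda_{i_j}^{G_j}.
\]
So the sum of $w_I\lambda_I$ over the sets $I$ that meet every class exactly once is at most $\Lambda_w^{G_1}*\cdots*\Lambda_w^{G_j}$. A given set of size $j$ has this property with probability $j!/j^j\ge e^{1-j}$. Take the expectation over the partition and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Removing summands does not increase \eqref{def:D}. So Theorem \ref{thm:info} gives $\|\Lambda_w^G\|_1\le4\D(w)$ for every $G$. By Lemma \ref{lem:color},
\[
\|\ell_w\|_1\le\sum_{j\ge1}e^{j-1}(4\D(w))^j=\frac{4\D(w)}{1-4e\D(w)}\le8\D(w).
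\]
Lemma \ref{lem:cov} then gives \eqref{eq:risk}. If $\D_1\le1/22$, Cauchy--Schwarz yields $\E\,\dtv(\hat P,P)\le\sqrt{2\D_1}$. Otherwise $5\sqrt{\D_1}>1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:square}]
The map $Vf=f(S)/\sqrt{P(S)}$ is an isometry from the Euclidean space of functions on the support of $P$ into $L^2(X_1,\ldots,X_k)$. Let $\Theta_w=\sum_{I\ne\emptyset}w_I\Pi_I$. Then
\[
B_w:=P^{-1/2}\Gamma_wP^{-1/2}=V^*\Theta_wV .
\]
Since $VV^*$ is an orthogonal projection and $\Theta_w^2=\Theta_{w^2}$, the matrix $B_{w^2}-B_w^2$ is positive semidefinite. Its diagonal gives $\sum_vB_w(u,v)^2\le\ell_{w^2}(u)$. With $g=WP$, the squared norm in the statement equals $\sum_{u,v}g(u)g(v)B_w(u,v)^2$. Now use $2g(u)g(v)\le g(u)^2+g(v)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gf}]
Take two disjoint parts of size $\lfloor n_i/2\rfloor\ge n_i/3$ from each sample, and let $w_i=1/\lfloor n_i/2\rfloor$. Then $\D(w^2)\le9\D_2\le1/22$. By Lemma \ref{lem:square} and Theorem \ref{thm:risk},
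\[
\Fr{P^{-1/2}\Gamma_wP^{-1/2}}\le\sqrt{72\D_2}\le\gamma:=9\sqrt{\D_2}.
\]
The statistic $T^{\mathrm{GF}}$ is the average of $\sum_u\hat P_1(u)\hat P_2(u)/z(u)-1$ over all choices of the parts. Put $g=\min(P/z,3)$, and let $T_g$ be the corresponding average of
\begin{equation}\label{eq:Tg}
\sum\frac{g\hat P_1\hat P_2}{P}-1
=\mu+\sum_{l=1}^2\sum(g-1)(\hat P_l-P)+\sum\frac{g(\hat P_1-P)(\hat P_2-P)}{P},
\end{equation}
where $\mu=\sum(Pg-2P+z)$ and unmarked sums run over $u$. Then $T^{\mathrm{GF}}\ge T_g$, with equality if $P=z$.

The summand of $\mu$ equals $(P-z)^2/z$ where $P\le3z$, and $P+z$ elsewhere. Comparing terms, we obtain
\[
\mu\ge\sum\frac{(P-z)^2}{P+z}\ge2\,\dtv(P,z)^2,\qquad \sum P(g-1)^2\le4\mu .
\]
The three random terms in \eqref{eq:Tg} are centered and uncorrelated, and averaging does not increase the variance. Hence $\E T_g=\mu$ and $\Var T_g\le8\mu\gamma+(\max g)^2\gamma^2$.

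If $P=z$, then $\mu=0$ and $\max g=1$, so Chebyshev's inequality gives the level. Under the stated alternative, $\mu\ge\gamma\max(2/\sqrt\alpha,50/\beta)$. The type II error is then at most
\[
\Pro(T_g\le\mu/2)\le32\gamma/\mu+36\gamma^2/\mu^2\le\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
The blocks give independent copies $Z_1,\ldots,Z_J$ of $Z$, with mean $\varphi(P)$. The average of $Z_1+\cdots+Z_J$ over all permutations within the samples is $J\varphi(\hat P)$. For $t>0$, Jensen's inequality and $Z\ge0$ give
\[
\E e^{-tJ\varphi(\hat P)}\le(\E e^{-tZ})^J\le\exp\big(-Jt\varphi(P)+Jt^2\,\E Z^2/2\big).
\]
Apply Markov's inequality with $t=\varphi(P)/(2\,\E Z^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ed}]
By Markov's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\E\big(\dtv(P,Q)^2/9-T\big)_+\le C\gamma,\qquad\text{and}\qquad \E|T|\le C\gamma\ \text{ if }P=Q.
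\end{equation}
Both cases use the following observation. Let $\xi_1,\xi_2$ be independent copies of a random vector that takes finitely many values in a Hilbert space. Let $\mu=\|\E\xi_1\|^2$, and let $F$ be the Frobenius norm of its covariance. Then $T_0=\langle\xi_1,\xi_2\rangle$ has mean $\mu$ and variance at most $2\mu F+F^2$. Consequently,
\begin{equation}\label{eq:bilinear}
\E(\mu/2-T_0)_+\le2F,\qquad\text{and}\qquad\E|T_0|\le F\ \text{ if }\mu=0 .
\end{equation}
For the first inequality, bound $(\mu/2-T_0)_+$ by $(T_0-\mu)^2/(2\mu)$ if $\mu>F$, and by $|T_0-\mu|$ otherwise.

\medskip\noindent\emph{Case (a).}
Put $\tilde P=P*\eta$, $\tilde Q=Q*\eta$ and $M=\tilde P+\tilde Q$. The identity $(2\delta_0-\nu)*\eta=\delta_0$ gives
\begin{equation}\label{eq:eta}
\nu*\eta\le2\eta,\qquad \|P-Q\|_1\le3\|\tilde P-\tilde Q\|_1 .
\end{equation}
We first show that the random set $B=\{u\colon M_3(u)<M(u)/4\}$ satisfies
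\begin{equation}\label{eq:bad}
\E M(B)\le8/m^2 .
\end{equation}
Let $J=\lceil32\log m\rceil$, $L=48\log m$ and $a=18JL\bar\D$. Since $\bar\D\ge1/m$, a small enough $c_0$ ensures that $m\ge3J$, $L\ge48$ and $a\le1/12$. In the third part of the $i$th sample, take $J$ blocks of size $\lfloor n_i/(3J)\rfloor$. Let $w_i$ be the reciprocal of this size, so that $w_i\le6J/n_i$.

The maximum in \eqref{eq:match} is then at most $6J\omega(d)$. Apply \eqref{eq:match} to the variables indexed by any $G\subseteq\{1,\ldots,k\}$, and use the pointwise bound of Lemma \ref{lem:bern}. This gives
\[
\Lambda_w^G\le a\,\nu*x_G+\rho_G,\qquad \rho_G\ge0,\qquad \|\rho_G\|_1\le864J\bar\D/m^2\le a/m^2 .
\]
For a partition into $j$ classes, the convolution of these bounds is $a^j\nu^{*j}*P$ plus a remainder. The mass of the remainder is at most $(a+a/m^2)^j-a^j\le j(2a)^{j-1}a/m^2$. Lemma \ref{lem:color} and \eqref{eq:eta} now give a function $\rho\ge0$ with
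\[
\ell_w*\eta\le\frac{2a}{1-2ea}\tilde P+\rho\le\frac{\tilde P}2+\rho,\qquad
\|\rho\|_1\le\frac{a}{m^2(1-2ea)^2}\le\frac1{2m^2}.
\]
The set $\{\rho>\tilde P/2\}$ has $\tilde P$-mass at most $m^{-2}$. Take $u$ outside this set, with $\tilde P(u)>0$, and let $\varphi(R)=(R*\eta)(u)$. By \eqref{eq:cs}, the variable $Z$ of Lemma \ref{lem:tail} satisfies
\[
\Var Z\le\tilde P(u)(\ell_w*\eta)(u)\le\tilde P(u)^2 .
\]
Hence $(\hat P_3*\eta)(u)<\tilde P(u)/2$ has probability at most $e^{-J/16}\le m^{-2}$. So the set $\{\hat P_3*\eta<\tilde P/2\}$ has expected $\tilde P$-mass at most $2/m^2$. It contains every $u\in B$ with $\tilde P(u)\ge\tilde Q(u)$, and $M\le2\tilde P$ at these points. Adding the symmetric bound for $Q$ proves \eqref{eq:bad}.

Next, condition on the third parts. Let $W=1/M_3$ on $\{M>0\}\setminus B$, and $W=0$ elsewhere, so that $WM\le4$. We apply \eqref{eq:bilinear} to $\xi_l=W^{1/2}U_l$. By \eqref{eq:cs}, the linear map
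\[
f/\sqrt P\longmapsto W^{1/2}(f*\eta)
\]
has norm at most $2$, and the same holds with $Q$. The two sides are independent, and the parts have sizes at least $n_i/5$. Also, $\D_2\le\D_1\le\bar\D\le c_0$ on each side. So Lemma \ref{lem:square} and Theorem \ref{thm:risk} give $F\le C\gamma$. Since $\|M_3\|_1=2$, Cauchy--Schwarz and \eqref{eq:eta} give
\[
\frac\mu2\ge\frac14\Big(\sum_{u\notin B}|\tilde P(u)-\tilde Q(u)|\Big)^2
\ge\frac14\|\tilde P-\tilde Q\|_1^2-M(B)\ge\frac{\dtv(P,Q)^2}9-M(B).
\]

It remains to compare $T$ with $T_0=\sum WU_1U_2$. Recall that $|U_l|\le M_l$. On $B$, a term of $T$ is at most $mM_2$ in absolute value. Outside $B$, the terms of $T$ and $T_0$ differ only if $M_1>mM_3\ge mM/4$, and then by at most $4M_1M_2/M$. Therefore
\[
\E|T-T_0|\le m\,\E M(B)+\frac{16}m\sum_u\frac{\E M_1(u)^2}{M(u)}\le\frac Cm .
\]
The last step uses \eqref{eq:bad}, together with \eqref{eq:risk} and the bound $\sum M_1^2/M\le\sum\hat P_1^2/P+\sum\hat Q_1^2/Q$, which follows from Cauchy--Schwarz. Since $1/m\le\gamma$, this proves \eqref{eq:goal}.

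\medskip\noindent\emph{Case (b).}
Let $n=\lfloor m/4\rfloor$ and $w_i=1/n$. For $c_0$ small, $n\ge2$ and $\D(w^2)\le2r/n^2\le1/22$. Put $\sigma^2=\Var S$, $\bar\sigma=\sigma+r$ and $\kappa=6r/\bar\sigma$.

Let $Z(u)$ be the convolution statistic at $u$ computed from two observations per summand. Two independent uniform index tuples differ on a uniformly random set $G$ of coordinates. Conditioning on the observations selected by the first tuple gives
\[
\E Z(u)^2\le P(u)\,\E\max_vx_G(v).
\]
Let $\sigma_G^2=\sum_{i\in G}\Var X_i$. The Berry--Esseen theorem gives $\max_vx_G(v)\le2r/\sigma_G$. The random variable $\sigma_G^2$ has mean $\sigma^2/2$ and variance at most $r^2\sigma^2/16$, so $\Pro(\sigma_G<\sigma/2)\le r^2/\sigma^2$. Hence
\[
\E Z(u)^2\le P(u)\min(1,4r/\sigma+r^2/\sigma^2)\le\kappa P(u).
\]
We combine this with Lemma \ref{lem:cov}, using $n^{-2j}\le2n^{-2}2^{-j}$ for $j\ge1$, and with Lemma \ref{lem:tail}, using $J=\lfloor n/2\rfloor$. The results are
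\begin{equation}\label{eq:unif}
\ell_{w^2}(u)\le\frac{2\kappa}{n^2},\qquad
\Pro\big(\hat P_3(u)<P(u)/2\big)\le e^{-JP(u)/(8\kappa)}\le\frac{8\kappa}{JP(u)} .
\end{equation}

Write $f,\hat\mu,\hat\sigma,\hat\tau$ for the quantities attached to $\hat P_4$, and take $S$ independent of the data. The variable $\hat\mu$ is an average of copies of $S$, so Bernstein's inequality gives $\E(S-\hat\mu)^8\le C\bar\sigma^8$. The variable $\hat\sigma^2$ is a sum of independent terms in $[0,r^2]$, and its mean lies in $[\sigma^2/2,\sigma^2]$. By Chernoff's bound,
\[
\E\hat\tau^{-4}\le(r^2+\sigma^2/4)^{-2}+r^{-4}e^{-\sigma^2/(16r^2)}\le C\bar\sigma^{-4}.
\]
It follows that
\begin{equation}\label{eq:floor}
\sum_uP(u)\,\E f(u)^{-2}\le2\,\E\hat\tau^2+2\big(\E(S-\hat\mu)^8\,\E\hat\tau^{-4}\big)^{1/2}\le C\bar\sigma^2 .
\end{equation}

Let $W$ be the reciprocal of the denominator of $T_b^{\mathrm{ED}}$. Then
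\[
(WP)^2\le4+(P/f)^2\,\one\{\hat P_3<P/2\},
\]
and $f$ is independent of $\hat P_3$. Lemma \ref{lem:square}, Theorem \ref{thm:risk}, \eqref{eq:unif} and \eqref{eq:floor} yield
\[
\E\Fr{W^{1/2}\Gamma_wW^{1/2}}^2\le4\|\ell_{w^2}\|_1+\frac{C\kappa^2\bar\sigma^2}{Jn^2}
\le C\Big(\frac r{n^2}+\frac{r^2}{n^3}\Big).
\]
The same bound holds for $Q$. Condition on the third and fourth parts, and apply \eqref{eq:bilinear} to $\xi_l=W^{1/2}(\hat P_l-\hat Q_l)$. Then $T_0=T$ and $\E F\le C\gamma$. Finally, $\sum_uf_R(u)\le\pi+1$ for every $R$, so $\sum_u1/W(u)\le11$. Cauchy--Schwarz gives $\mu\ge4\,\dtv(P,Q)^2/11$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $j=1$ for estimation and $j=2$ for testing. Translate the supports so that the maximum defining $\D_j$ is attained at $b_1=\cdots=b_k=0$. Assign each $d\in\bigcup_i\A_i\setminus\{0\}$ to an index $i$ with $d\in\A_i$ and with the smallest possible sample size. Call that size $N_d$, and let $\mathcal E_i$ be the set of points assigned to $i$. Then $\D_j=\sum_dN_d^{-j}$. Put
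\[
a_d=\frac{N_d^{-j}}{16\D_j},\qquad \zeta=\tfrac12\min\big(1,\D_j^{1/(2j)}\big),
\]
so that $\sum_da_d=1/16$. For $0\le\theta_d\le3a_d/2$, define
\[
x_i^\theta=\delta_0+\sum_{d\in\mathcal E_i}\theta_d(\delta_d-\delta_0),\qquad P_\theta=x_1^\theta*\cdots*x_k^\theta .
\]
Telescoping gives $P_\theta-P_{\theta'}=\sum_i(x_i^\theta-x_i^{\theta'})*R_i$, where each $R_i$ is a PMV with $R_i(0)\ge1-3/32$. Thus $\|R_i-\delta_0\|_1\le3/16$. The sets $\mathcal E_i$ are disjoint, so
\[
\Big\|\sum_i(x_i^\theta-x_i^{\theta'})\Big\|_1\ge\|\theta-\theta'\|_1,\qquad
\sum_i\|x_i^\theta-x_i^{\theta'}\|_1\le2\|\theta-\theta'\|_1 .
\]
Consequently,
\begin{equation}\label{eq:lip}
\dtv(P_\theta,P_{\theta'})\ge\tfrac12\big(1-\tfrac38\big)\|\theta-\theta'\|_1\ge\tfrac14\|\theta-\theta'\|_1 .
\end{equation}
From now on, let $\theta_d=a_d(1+\zeta\xi_d)$, where the $\xi_d$ are independent uniform signs.

For estimation we use Assouad's argument \citep[Chapter 2]{Tsybakov}. Changing the sign $\xi_d$ affects only one sample, of size $N_d$. The $\chi^2$ divergence for one observation is at most $(2\zeta a_d)^2(2/a_d+32/29)\le9\zeta^2a_d$. So the Kullback--Leibler divergence for the data is at most $9N_d\zeta^2a_d\le9/64$. By Pinsker's inequality, every estimate of $\xi_d$ is wrong with probability at least $1/4$. Given an estimator of $P$, let $\hat\xi$ be the sign vector whose PMV is nearest to it. By \eqref{eq:lip} and the triangle inequality, the error of the estimator is at least $\frac\zeta4\sum_da_d\one\{\hat\xi_d\ne\xi_d\}$. The expectation of this quantity is at least $\zeta/256$, as required.

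For testing we use a second moment argument, as in \citet{Paninski}. Take $z=P_a$. By \eqref{eq:lip}, $\dtv(P_\theta,z)\ge\zeta/64$ for every choice of signs. Let $L_\xi$ be the likelihood ratio of the data with respect to the parameter $a$. Let $a^{(i)}$ be the column vector $(a_d)_{d\in\mathcal E_i}$, and put
\[
K_i=n_i\zeta^2\Big(\operatorname{diag}(a^{(i)})+\frac{a^{(i)}(a^{(i)})^{\mathsf T}}{1-\|a^{(i)}\|_1}\Big).
\]
One observation of $X_i$ contributes the factor $1+(\xi^{(i)})^{\mathsf T}K_i\,\xi'^{(i)}/n_i$ to $\E_a[L_\xi L_{\xi'}]$. Hence $\E_a[L_\xi L_{\xi'}]\le\exp(\xi^{\mathsf T}K\xi')$, where $K$ is block diagonal with blocks $K_i$. We have $\Fr{K_i}\le\frac{16}{15}n_i\zeta^2\|a^{(i)}\|_2$, so
\[
\Fr{K}^2\le\Big(\frac{16}{15}\Big)^2\zeta^4\sum_dN_d^2a_d^2=\frac{\zeta^4}{225\D_2}\le\frac1{3600}.
\]
Since $\cosh t\le e^{t^2/2}$, replacing first $\xi$ and then its independent copy $\xi'$ by standard normal vectors gives
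\[
\E\exp(\xi^{\mathsf T}K\xi')\le\det(\mathrm{Id}-K^2)^{-1/2}\le e^{1/3600}.
\]
The mixture over $\xi$ is therefore within total variation distance $\frac12(e^{1/3600}-1)^{1/2}<0.01$ of the null distribution of the data. No test has both errors at most $1/3$, so $\varepsilon_{\mathrm{GF}}\ge\zeta/64$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
All three quantities are at most one. The upper bounds then follow from Theorems \ref{thm:risk}, \ref{thm:gf} and \ref{thm:ed}(a). The first two lower bounds are Theorem \ref{thm:lower}. For the third, give $Y_i$ the PMV $x_i^a$ from the proof of that theorem. The $Y$ samples then have a known distribution and $Q=z$, so the lower bound with $\D_2^X$ applies. Exchanging the two sides gives the bound with $\D_2^Y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lattice}]
The first two rates follow from Corollary \ref{cor:general} and \eqref{eq:interval}. The upper bound in the third is Theorem \ref{thm:ed}(b). For the lower bound, set all summands except $X_1$ and $Y_1$ equal to zero. By \citet[Theorem 1]{CDVV}, testing equality of two PMVs on $r+1$ points against distance $\varepsilon$, with errors at most $1/3$, requires $n\ge c\max(r^{2/3}\varepsilon^{-4/3},r^{1/2}\varepsilon^{-2})$. Solving for $\varepsilon$ completes the proof.
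\end{proof}

\end{document}
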